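# The Inferential Cost of Optimal Pairing in Randomized Controlled Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters often pair units to minimize the sum of squared Mahalanobis distances. I show that this design limits how well the variance of the difference-in-means estimator can be estimated. Suppose there are $2n$ i.i.d. units, $d\ge2$ bounded covariates that need not have a density, and Lipschitz conditional means. Then every estimator of the normalized variance with second moment at most $n^2$ has worst-case bias at least of order $n^{-2/d}/(\log n)^3$. Under regularity conditions, the pairs-of-pairs estimator of Bai (2022) attains this rate up to the logarithm. With matched sets of four, by contrast, an unbiased estimator exists. I prove a corresponding lower bound on the size distortion of $t$-tests with shift-invariant, polynomially consistent standard errors. I also determine, up to logarithms, the minimax trade-off between match quality and variance estimation among stratified designs that treat half of each stratum.

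---

This paper asks how far inference under optimally matched pairs can be improved. Bai (2022) proves that a matched-pair design is the most precise stratified design with treated fraction one half. In his simulations, pairing on the Mahalanobis distance is among the most precise feasible methods. Yet his nominal 5% test then rejects only 2.3% of the time on average. With sets of four, it rejects 5.1% of the time and has a smaller standard error, although the estimator is less precise. Both variance estimators are consistent, and he leaves the explanation open (his Section 5.2).

One might hope that a better standard error would repair the paired design. I show that, in the worst case, none can do so by more than a logarithmic factor.

In Section 2, I first compute the bias of Bai's estimator exactly. Up to a term of relative order $1/n$, it equals $3/2$ times the variance that pairs save relative to sets of four. I then prove the main lower bound. With $d\ge2$ covariates and $\beta$-Hölder conditional means, every variance estimator that satisfies a weak moment bound has worst-case bias at least of order $n^{-2\beta/d}/(\log n)^3$. The least favorable covariate distributions are discrete.

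In Section 3, I allow any stratification whose matching cost exceeds the optimum by at most $\rho n^{1-2/d}$. I show that the minimax error in estimating the variance is
$$n^{-1/2}+\min\{n^{-2\beta/d},(n\rho)^{-1/2}\}$$
up to logarithms. When $d>4\beta$, root-$n$ accuracy therefore requires $\rho$ to be at least a negative power of $\log n$.

In Section 4, I turn to $t$-tests with shift-invariant, polynomially consistent standard errors. With Lipschitz means and five or more covariates, the best worst-case size distortion under Mahalanobis pairs is $n^{-2/d}$ up to logarithms, and Bai's test attains it. A simple rule for forming sets of four has distortion $O(\sqrt{\log n/n})$ in every fixed dimension. Section 5 compares the bias formula with Bai's simulations, and Section 6 concludes.

**Related Literature.** Pairs-of-pairs estimators are due to Abadie and Imbens (2008), Bai, Romano, and Shaikh (2022), and Bai (2022), who prove consistency. Pashley and Miratrix (2021) study variance estimation with blocks of various sizes, including unbiased estimation under random sampling when each block has two units per arm. The unbiasedness for sets of four below is a fact of that kind.

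For a fixed population, the variance under pairing is not identified (Imai, 2008), and Bai et al. (2026) find a minimax estimator within a graph-Laplacian class. The non-identification argument does not apply to i.i.d. units, because similar units from different pairs do receive the same treatment.

Cytrynbaum (2026) shows that $n^{-2\beta/d}$ is the minimax rate at which the variance approaches the efficiency bound. His lower bound concerns the magnitude of the variance and applies equally to pairs and sets of four. Mine concerns learning the variance, and it separates the two designs.

The exponent $2\beta/d$ also governs residual variance estimation on a fixed grid (Cai, Levine, and Wang, 2009). Random covariates permit faster rates because some units are unusually close (Shen et al., 2020; Aronow and Lopatto, 2026). My result shows that optimal pairing can forfeit this advantage.

The proof uses moment-matching priors (Lepski, Nemirovski, and Spokoiny, 1999; Wu and Yang, 2019; see Zeng et al., 2024, for causal inference with discrete covariates). It combines them with the $T$-joins of Edmonds and Johnson (1973).

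## 1 Setup and Notation

Let $(Y_i(1),Y_i(0),X_i)$, $1\le i\le 2n$, be i.i.d. with distribution $Q$, and let $n$ be even. Write $X^{(n)}=(X_1,\dots,X_{2n})$. For $a\in\{0,1\}$, let $\mu_a(x)$ and $v_a(x)$ be the conditional mean and variance of $Y_i(a)$ given $X_i=x$. Define
$$m_i=\tfrac12(\mu_1(X_i)+\mu_0(X_i)),\qquad \tau_i=\mu_1(X_i)-\mu_0(X_i),\qquad \theta=E[\tau_i].$$

A *rule* uses $X^{(n)}$, and possibly independent randomness, to choose a partition $\lambda$ of the units into strata $\lambda_l$ of even sizes $n_l$. Independently across strata, a uniformly random half of each stratum is treated. Let $D_i$ denote treatment status, $Z_i=2D_i-1$, and $Y_i=Y_i(D_i)$. The difference-in-means estimator $\hat\theta=\frac1n\sum_iZ_iY_i$ is unbiased for $\theta$.

I consider two versions of its normalized variance:
$$V=n\operatorname{Var}[\hat\theta],\qquad \sigma_n^2=n\operatorname{Var}[\hat\theta\mid X^{(n)}]+\tfrac12\operatorname{Var}[\tau_i].$$
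The second reflects the realized covariates, and $E[\sigma_n^2]=V$. Let $c_{ij}=E[Z_iZ_j\mid X^{(n)}]$. The law of total variance gives
$$\sigma_n^2=\frac1{2n}\sum_i(v_1+v_0)(X_i)+\frac12\operatorname{Var}[\tau_i]+I_n,\qquad I_n=\frac1n\sum_im_i^2+\frac2n\sum_{i<j}c_{ij}m_im_j.\tag{1}$$
Given $\lambda$, the covariance of $Z_i$ and $Z_j$ within $\lambda_l$ is $-1/(n_l-1)$. Hence
$$I_n=\frac1nE\Big[\sum_l\frac1{n_l-1}\sum_{i<j\in\lambda_l}(m_i-m_j)^2\,\Big|\,X^{(n)}\Big].\tag{2}$$

Fix $d\ge2$ and $\beta\in(0,1]$. Let $\mathbf Q$ be the set of distributions that satisfy the following assumption.

**Assumption 1.1.**

(a) $X_i\in[0,1]^d$ and $\operatorname{Var}[X_i]\succeq I/20$.

(b) $|\mu_a(x)-\mu_a(x')|\le\|x-x'\|^\beta$ on the support of $X_i$.

(c) $v_a(X_i)\ge1/2$ and $E[\exp(Y_i(a)^2/8)\mid X_i]\le2$.

Let $\delta(x,x')=(x-x')^\top\hat\Sigma^{-1}(x-x')$, where $\hat\Sigma$ is the sample variance matrix of the covariates. If $\hat\Sigma$ is singular, let $\delta$ be the squared Euclidean distance. *Mahalanobis pairs* minimize the sum of $\delta$ within pairs (Greevy et al., 2004). Pairing the midpoints of these pairs by the same criterion gives *Mahalanobis sets of four*. Ties are broken in any fixed way.

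A variance estimator may use the covariates, the strata, the assignments, and the observed outcomes. Positive constants $c$ and $C$ depend only on $d$, $\beta$, and, for tests, the nominal level.

## 2 Variance Estimation under Pairs and Sets of Four

Suppose the units are paired and the pairs are grouped into quadruples. Let $V_2$ be the value of $V$ when the strata are the pairs, and $V_4$ its value when they are the quadruples. Bai's estimator for the paired design is
$$\hat V_2=\frac1n\sum_iY_i^2-\frac1n\sum_{\text{quadruples }\{i,j\}\cup\{i',j'\}}(Y_i+Y_j)(Y_{i'}+Y_{j'})-\frac12\hat\theta^2.$$
For any design with $|c_{ij}|<1$ for all $i\ne j$, the weighting of Horvitz and Thompson (1952) suggests
$$\hat V_{\rm HT}=\frac1n\sum_iY_i^2+\frac2n\sum_{i<j}\frac{c_{ij}Y_iY_j}{1+c_{ij}Z_iZ_j}-\frac12\hat\theta^2.\tag{3}$$
For sets of four, (3) is Bai's estimator in its symmetrized form, and I denote it by $\hat V_4$.

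**Theorem 2.1.** *Suppose the potential outcomes have finite second moments, and the pairs and quadruples are any functions of $X^{(n)}$. Then, under the respective designs,*
$$E[\hat V_4]=\Big(1-\frac1{2n}\Big)V_4,\qquad E[\hat V_2]=\Big(1-\frac1{2n}\Big)V_2+\frac32(V_4-V_2).$$

In other words, $\hat V_4$ is unbiased after rescaling, however poor the matches are. By contrast, $\hat V_2$ turns the advantage of pairs into a penalty. Ignoring the $1/n$ terms, $V_2<V_4$ implies $E[\hat V_2]>E[\hat V_4]$. First-order asymptotics miss this effect because $V_4-V_2\to0$.

The next theorem shows that a bias of nearly the same worst-case order is unavoidable.

**Theorem 2.2.** *Suppose units are assigned by Mahalanobis pairs and $n$ is sufficiently large. Then every estimator $\hat V$ with $\sup_{\mathbf Q}E[\hat V^2]\le n^2$ satisfies*
$$\sup_{Q\in\mathbf Q}|E[\hat V]-V|\ge\frac{c\,n^{-2\beta/d}}{(\log n)^3}.$$
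*Moreover, $\sup_{\mathbf Q}|E[\hat V_2]-V|\le Cn^{-2\beta/d}$.*

To see the idea, write $V=nE[\hat\theta^2]-n\theta^2$. Estimating $V$ with small bias amounts to estimating $\theta^2$ with small bias. To do so, one must learn whether units with the same rare covariate value share a treatment effect, which requires treating two of them.

I arrange the covariate values so that a rare value seen exactly twice always produces a pair. Only values seen at least three times are then informative. I construct two priors that agree on all such values but give different means to $\theta^2$. The arrangement needs care, because a squared-distance matching may split two identical units to shorten a long match.

**Remark 2.1.** If Assumption 1.1(b) is dropped, the same proof with $s=1$ gives the lower bound $c/(\log n)^3$, already for two covariates. ∎

## 3 Nearly Optimal Stratifications

I next ask how much match quality must be given up to escape the lower bound. By Lemma 2.2 of Bai (2022), a stratification is equivalent to drawing a uniformly random pairing within each stratum. The expected cost of that pairing is
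$$\Gamma(\lambda)=\sum_l\frac1{n_l-1}\sum_{i<j\in\lambda_l}\delta(X_i,X_j).$$
Let $\Gamma^*$ be the cost of the Mahalanobis pairs. Say that a rule has *slack* $\rho\ge0$ if
$$E[\Gamma(\lambda)\mid X^{(n)}]\le\Gamma^*+\rho n^{1-2/d}\quad\text{whenever }\hat\Sigma\succeq I/40.$$
Mahalanobis pairs have slack zero. By Lemma B.1, Mahalanobis sets of four have slack $C$.

**Theorem 3.1.** *Define $\psi_n(\rho)=n^{-1/2}+\min\{n^{-2\beta/d},(n\rho)^{-1/2}\}$. For all sufficiently large $n$ and all $\rho\ge0$,*
$$\frac{c\,\psi_n(\rho)}{(\log n)^6}\le\inf_{\text{rules with slack }\rho}\ \inf_{\hat V}\ \sup_{Q\in\mathbf Q}E|\hat V-\sigma_n^2|\le C\psi_n(\rho).$$
*The lower bound also holds with $V$ in place of $\sigma_n^2$. Under any nonrandom rule that forms sets of four, $\sup_{\mathbf Q}E|\hat V_4-\sigma_n^2|\le Cn^{-1/2}$.*

The upper bound is attained by the better of two procedures. One is Mahalanobis pairs with $\hat V_2$. The other merges each pair of pairs into one stratum with probability proportional to $\rho$, capped at one, and uses (3).

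**Remark 3.1.** Suppose $d>4\beta$. Slack below $n^{-(1-4\beta/d)}$ improves the rate by at most logarithmic factors, so the difficulty extends beyond exact optimization. Root-$n$ accuracy requires slack at least of order $(\log n)^{-12}$. ∎

## 4 Implications for Inference

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The $t$-test based on $\hat V\ge0$ rejects a true null with probability
$$R_n(Q)=P\big\{\sqrt n|\hat\theta-\theta|>z\hat V^{1/2}\big\}.$$

**Assumption 4.1.** Adding a constant to all outcomes in either arm leaves $\hat V$ unchanged. Furthermore, $\sup_{\mathbf Q}E|\hat V-V|=O(n^{-\eta})$ for some $\eta>0$.

To compare block sizes within one algorithm, I also consider the *nested-cube rule* with block size two or four:

(a) Among units with identical covariates, form as many blocks as possible.

(b) Go through the dyadic partitions of $[0,1]^d$ from fine to coarse, starting with one that separates all distinct covariate values.

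(c) In each cube, order the remaining units lexicographically by their covariates, and form as many consecutive blocks as possible.

**Theorem 4.1.** *Suppose units are assigned by Mahalanobis pairs or nested-cube pairs, and $\hat V\ge0$ satisfies Assumption 4.1. Then, for all sufficiently large $n$,*
$$\sup_{Q\in\mathbf Q}R_n(Q)-\inf_{Q\in\mathbf Q}R_n(Q)\ge\frac{c\,n^{-2\beta/d}}{(\log n)^3}.$$
*In particular, if the test controls size on $\mathbf Q$, it underrejects by at least this amount at some $Q$.*

**Theorem 4.2.** *(a) Under Mahalanobis pairs, $\hat V_2$ satisfies Assumption 4.1, and its test satisfies*
$$\sup_{Q\in\mathbf Q}|R_n(Q)-\alpha|\le C\big(n^{-2\beta/d}+\sqrt{\log n/n}\big).$$
*(b) Under nested-cube sets of four, the test based on $\max\{\hat V_4,0\}$ satisfies*
$$\sup_{Q\in\mathbf Q}|R_n(Q)-\alpha|\le C\sqrt{\log n/n}.$$

When $d>4\beta$, Bai's test therefore has the optimal exponent among tests satisfying Assumption 4.1. For the nested-cube rule, moving from blocks of two to blocks of four removes the dimension from the exponent of the bound.

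## 5 Simulation Evidence

Theorem 2.1 can be checked against the supplementary tables of Bai (2022). In his Model 1, treatment effects are zero, so the usual matched-pairs standard error $s_2$ estimates $\sqrt{V_2/n}$. The standard error $s_4$ under sets of four estimates $\sqrt{V_4/n}$. The theorem then predicts a pairs-of-pairs standard error near $\sqrt{(3s_4^2-s_2^2)/2}$.

| Dataset | $s_2$ | $s_4$ | Predicted | Reported |
|---|---|---|---|---|
| 1 | 0.021 | 0.026 | 0.028 | 0.028 |
| 2 | 0.19 | 0.23 | 0.25 | 0.25 |
| 3 | 0.28 | 0.35 | 0.38 | 0.38 |
| 4 | 0.21 | 0.26 | 0.28 | 0.28 |
| 5 | 0.75 | 0.92 | 0.99 | 0.99 |
| 6 | 0.0068 | 0.0086 | 0.0094 | 0.0094 |
| 7 | 0.12 | 0.15 | 0.16 | 0.17 |
| 8 | 0.42 | 0.54 | 0.59 | 0.59 |
| 9 | 0.063 | 0.079 | 0.086 | 0.086 |
| 10 | 6.16 | 6.56 | 6.75 | 6.73 |

The inputs are rounded average standard errors for his designs "MP X" and "MS X", so the comparison is approximate. The formula accounts for essentially all of the reported inflation.

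## 6 Discussion and Recommendations

Researchers who match on many covariates and want a calibrated test should not expect a new standard error to solve the problem for optimal pairs. The results support Bai's recommendation of sets of four. Those who want most of the precision of pairs can merge a random fraction of the pairs of pairs and use (3).

The results have three limitations:

- The logarithmic gaps remain open.
- The lower bounds use discrete covariates. They do not cover densities bounded away from zero and infinity, or pairing by sorting on a scalar index.
- I prove the nearly root-$n$ size bound only for nested-cube sets of four. For Mahalanobis sets of four, I prove unbiasedness after rescaling and root-$n$ accuracy for $\sigma_n^2$, but not the concentration of $\sigma_n^2$ that the size bound uses.

## A Proofs of Main Results

Except in the proof of Theorem 2.1, $n$ is sufficiently large.

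### A.1 The Least Favorable Distributions

**Support.** Let $q=\lceil80d(\sqrt d+2)\rceil$, and let $1/h$ be an integer.

- A *wire point* is a point of $(h/q^2)\mathbb Z^d\cap[0,1]^d$ with at most one coordinate outside $h\mathbb Z$.
- The *anchors* $y_1,\dots,y_k$ are the $k=h^{-d}$ points of $h\mathbb Z^d\cap[0,1)^d$. Each is a wire point.
- The *satellite* of $y_j$ is $x_j=y_j+(h/q)(1,1,0,\dots,0)$.

Create one label for each wire point and one extra label for each $j\le k$. The number $K$ of labels satisfies $k\le K\le Ck$. Choose the smallest $h$ for which $L=2n/K\ge80\log n$. Then $L\asymp\log n$, $h\asymp(\log n/n)^{1/d}$, and $h\ge n^{-1/d}$.

**Distributions.** Let $0<s\le\bar s=\frac12(h/q)^\beta$. For each $j\le k$, take parameters $u_j\in[0,1]$ and $t_j\in\{-1,0,1\}$. Generate a unit as follows.

1. Draw a label uniformly. For a wire label, $X_i$ is that wire point. For the extra label $j$, $X_i=x_j$ with probability $u_j$, and $X_i=y_j$ otherwise.
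2. Draw $\xi_i\in\{-1,1\}$ with mean $t_j$ if $X_i=x_j$, and with mean zero at wire points.
3. Draw $\varepsilon_i\sim N(0,1)$ independently. Set $Y_i(0)=\varepsilon_i$ and $Y_i(1)=\varepsilon_i+s\xi_i$.

Call the wire point or anchor attached to a label its *nominal position*. Every half-open grid cell of side $h$ in $[0,1)^d$ carries the same number of labels, and the upper faces of the cube carry a fraction $O(h)$. The variance of the nominal position therefore tends to $I/12$. Since $X_i$ is within $h$ of that position, Assumption 1.1(a) holds.

Support points with different values of $\mu_1$ are at least $h/q$ apart, and $|\mu_1|\le s$. This gives Assumption 1.1(b). Part (c) holds for every $s\le1$. Hence all these distributions belong to $\mathbf Q$.

Here $(v_1+v_0)(X_i)=2+s^2-\tau_i^2$ and $m_i=\tau_i/2$. By (2), $0\le I_n\le\frac1{2n}\sum_i\tau_i^2$. Thus, under any rule,
$$2\le\sigma_n^2\le2+2s^2.\tag{4}$$

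Let $\mathcal E$ be the event that every label is drawn between $L/2$ and $2L$ times and the nominal positions have sample variance at least $I/20$. It depends only on the labels, and it implies $\hat\Sigma\succeq I/40$. By the Chernoff and Hoeffding inequalities,
$$P(\mathcal E^c)\le2Ke^{-L/8}+Ce^{-cn}\le2n^{-9}.$$

**Priors.** Let $r=\lceil2L\rceil$. For $1\le l\le r$, define
$$\nu_l=\frac{l^2}{r^2},\qquad \omega_l=\prod_{1\le l'\le r,\ l'\ne l}\frac{l'^2}{l'^2-l^2}.$$
Lagrange interpolation gives $\sum_l\omega_lf(\nu_l)=f(0)$ for every polynomial $f$ of degree less than $r$. Also,
$$|\omega_l|=\frac{2(r!)^2}{(r-l)!\,(r+l)!}\le2,\qquad\text{so}\qquad\gamma=\Big(\sum_l|\omega_l|\nu_l^{-2}\Big)^{-1}\ge\frac1{3r^4}.$$

Under both priors, the pairs $(u_j,t_j)$ are i.i.d., and $u_j=\nu_l$ with probability $\gamma|\omega_l|\nu_l^{-2}$. Given $u_j=\nu_l$:

- under the "$+$" prior, $t_j$ is a fair sign if $\omega_l>0$ and is zero otherwise;
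- under the "$-$" prior, $t_j$ is a fair sign if $\omega_l<0$ and is zero otherwise.

Let $E_\pm$ average over the prior and the data. Then
$$E_+[t_j^2u_j^2f(u_j)]-E_-[t_j^2u_j^2f(u_j)]=\gamma f(0)\qquad\text{if }\deg f<r.\tag{5}$$

Finally, let $B$ count the satellites that hold exactly two units, both treated. The law of the $u_j$ is the same under both priors, so $\bar B=E_\pm[B1_{\mathcal E}]$ is also the same.

### A.2 Proof of Theorem 2.1

First,
$$E[Y_i^2\mid X^{(n)}]=\tfrac12(v_1+v_0)(X_i)+m_i^2+\tfrac14\tau_i^2.$$
Given $X^{(n)}$, the pair $(Z_i,Z_j)$ equals $(a,a')\in\{-1,1\}^2$ with probability $(1+c_{ij}aa')/4$. If $|c_{ij}|<1$, it follows that
$$E\Big[\frac{Y_iY_j}{1+c_{ij}Z_iZ_j}\,\Big|\,X^{(n)}\Big]=m_im_j.$$

Under pairs, units in different pairs are conditionally independent, so $E[Y_iY_j\mid X^{(n)}]=m_im_j$ for such units. The middle term of $\hat V_2$ thus has conditional mean $\frac2n\sum_{i<j}\tilde c_{ij}m_im_j$. Here $\tilde c_{ij}=-1/2$ for non-partners in the same quadruple, and $\tilde c_{ij}=0$ otherwise.

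Within a quadruple, $c_{ij}=-1/3$ under sets of four. Under pairs, it is $-1$ for partners and $0$ otherwise. In the obvious notation, $\tilde c_{ij}=\frac32c_{ij,4}-\frac12c_{ij,2}$.

Set $\tilde\sigma^2=\sigma_n^2$ for $\hat V=\hat V_{\rm HT}$, and $\tilde\sigma^2=\frac32\sigma_{n,4}^2-\frac12\sigma_{n,2}^2$ for $\hat V=\hat V_2$. Let $U=\hat V+\hat\theta^2/2$. In both cases, comparison with (1) gives
$$\hat V-\tilde\sigma^2=\big(U-E[U\mid X^{(n)}]\big)+\frac12\Big(\frac1{2n}\sum_i\tau_i^2-E[\tau_i^2]\Big)-\frac12(\hat\theta^2-\theta^2).\tag{6}$$
The right-hand side has mean $-V/(2n)$, which proves both claims. ∎

### A.3 Proof of Theorem 2.2

Take $s=\bar s$. Lemma B.2 gives $\bar B=0$. By Lemma B.3, the two laws of the data agree on $\mathcal E$, and
$$E_-[V]-E_+[V]\ge\frac{cs^2}{(\log n)^3}\ge\frac{c'n^{-2\beta/d}}{(\log n)^3}.\tag{7}$$
By the Cauchy–Schwarz inequality,
$$|E_+[\hat V]-E_-[\hat V]|\le2nP(\mathcal E^c)^{1/2}\le3n^{-7/2},$$
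which is negligible relative to (7). The average biases under the two priors therefore differ by at least half the bound in (7). The lower bound follows.

For the upper bound, Lemma B.1 gives $|V_4-V_2|\le Cn^{-2\beta/d}$. Apply Theorem 2.1, noting that $V_2\le C$ and $1/n\le n^{-2\beta/d}$. ∎

### A.4 Proof of Theorem 3.1

*Upper bounds.* Uniformly over $\mathbf Q$, the last two terms of (6) have mean absolute value at most $Cn^{-1/2}$. Under pairs or sets of four, $nU$ is a sum of $n/2$ conditionally independent terms with bounded second moments. Hence $E|\hat V-\tilde\sigma^2|\le Cn^{-1/2}$. This proves the claim for $\hat V_4$. With Lemma B.1, it also gives, under Mahalanobis pairs,
$$E|\hat V_2-\sigma_n^2|\le C(n^{-1/2}+n^{-2\beta/d}).\tag{8}$$

For $\rho>0$, merge the two pairs in each Mahalanobis quadruple independently with probability $p=\min\{1,\rho/C\}$. By Lemma B.1, this rule has slack $\rho$.

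Now $c_{ij}=-1+2p/3$ for partners, and $c_{ij}=-p/3$ for other units in the same quadruple. Each quadruple's contribution to $nU$ has conditional second moment at most $C/p$, and the contributions are conditionally independent. By (6), $E|\hat V_{\rm HT}-\sigma_n^2|\le C(np)^{-1/2}$. Together with (8), this proves the upper bound.

*Lower bound.* First let $X_i$ be uniform and, independently, $Y_i(1)=Y_i(0)\sim N(0,v)$ with $v\in\{1,1+n^{-1/2}\}$. Then $V=\sigma_n^2=2v$. Under any rule, the Kullback–Leibler divergence between the two laws is at most $1/2$. Le Cam's two-point argument gives the lower bound $cn^{-1/2}$.

Let $c_0>0$ be a small constant. If $\rho>c_0(\log n)^{-3}$, the bound just obtained suffices. Otherwise, use Section A.1 with
$$s^2=\min\{\bar s^2,\ c_0(n\rho)^{-1/2}(\log n)^{-3}\}.$$
By (4), projecting $\hat V$ onto $[2,2+2s^2]$ cannot increase its error for either target. Assume it lies in that interval.

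By Lemma B.2, $\bar B\le Cn\rho$. For small $c_0$, Lemma B.3 then yields
$$E_-[V]-E_+[V]\ge\frac{c_1s^2}{2(\log n)^3},\qquad|E_+[\hat V]-E_-[\hat V]|\le2s^2\big(2n^{-9}+2s^2\bar B^{1/2}\big)\le\frac{c_1s^2}{4(\log n)^3}.$$
Hence $|E[\hat V]-V|\ge c_1s^2/(8(\log n)^3)$ at some $Q\in\mathbf Q$. Both $E|\hat V-V|$ and $E|\hat V-\sigma_n^2|$ are at least this large. Combining this with the bound $cn^{-1/2}$ completes the proof. ∎

### A.5 Proof of Theorem 4.1

Take $s=\bar s$. Under Mahalanobis pairs, $\bar B=0$ by Lemma B.2. Under nested-cube pairs, $\bar B=0$ by step (a) of the rule. In both cases, (7) holds and the two laws agree on $\mathcal E$.

Fix a distribution from Section A.1. Write $\sqrt n(\hat\theta-\theta)=\sqrt2(G+W)$, where
$$G=\frac1{\sqrt{2n}}\sum_iZ_i\varepsilon_i,\qquad W=\frac{s}{\sqrt{8n}}\Big(\sum_iZ_i\xi_i+\sum_i(\xi_i-E[\xi_i])\Big).$$
By shift invariance, $\hat V$ depends on the $\varepsilon_i$ only through their deviations from the arm means. Thus $G$ is standard normal and independent of $(\hat V,W)$. In particular, $E[W^2]=(V-2)/2$.

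The second sum in $W$ has bounded, independent, centered terms. So does the first, when it is grouped by pairs and conditioned on the covariates and the $\xi_i$. Hence $E[W^4]\le Cs^4$.

Let $b=z(\hat V/2)^{1/2}$, and let $\phi$ be the standard normal density. By Taylor's theorem,
$$1-R_n(Q)=E[\Phi(b-W)+\Phi(b+W)-1]=E[2\Phi(b)-1]-E[b\phi(b)W^2]+O(s^4).$$
Next, $|b\phi(b)-z\phi(z)|\le C\min\{1,|\hat V-2|\}$. By (4) and Assumption 4.1, this quantity has second moment $O(n^{-\eta}+s^2)$. The Cauchy–Schwarz inequality gives, uniformly over the family,
$$1-R_n(Q)=E[2\Phi(b)-1]-\tfrac12z\phi(z)(V-2)+O\big(s^2(n^{-\eta/2}+s)\big).$$

Average this expression over each prior. The first terms differ by at most $2n^{-9}$. By (7), the second terms differ by at least $cs^2/(\log n)^3$. The remainders are $o(s^2/(\log n)^3)$. The two averages of $R_n$ therefore differ by the claimed amount. ∎

### A.6 Proof of Theorem 4.2

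Let $\epsilon_n$ be the rate in the relevant part of the theorem. I first show that, with probability at least $1-C/n$,
$$|\sigma_n^2-V|+|\hat V-\sigma_n^2|\le C\epsilon_n.\tag{9}$$

Given $X^{(n)}$, $nU$ is a sum of independent terms with bounded subexponential norms, and $n\hat\theta$ is a sum of independent terms with bounded subgaussian norms. The $\tau_i$ and $v_a(X_i)$ are bounded and i.i.d. The Bernstein and Hoeffding inequalities therefore bound (6), and the deviation of the first term of (1) from its mean, by $C\sqrt{\log n/n}$ with the required probability. In part (a), Lemma B.1 controls the remaining terms $I_{n,2}$ and $I_{n,4}$.

In part (b), it remains to control $I_n-E[I_n]$. Blocks of identical covariates contribute nothing to (2). A dyadic cube of side $2^{-\ell}$ receives at most $3\cdot2^d$ ungrouped units, so the blocks formed in it contribute at most $C2^{-2\beta\ell}$ to $nI_n$. This contribution depends only on the covariate values in that cube.

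Changing one $X_i$ affects at most two cubes per level, and hence changes $nI_n$ by at most $C$. McDiarmid's inequality completes the proof of (9). Since $\sigma_n^2$ is bounded, it also follows that $E|\sigma_n^2-V|\le C\epsilon_n$.

Let $S=n\operatorname{Var}[\hat\theta\mid X^{(n)}]\ge1$ and $H=\sum_i(\tau_i-\theta)/(2\sqrt n)$. The Berry–Esseen theorem, applied to the strata given $X^{(n)}$, gives uniformly in $x$
$$P\{\sqrt n(\hat\theta-\theta)\le x\}=E\big[\Phi((x-H)/\sqrt S)\big]+O(n^{-1/2}).$$
Replacing $S$ by $E[S]$ costs at most $CE|\sigma_n^2-V|$. The resulting function of $H$ has a bounded third derivative. By Lindeberg's replacement argument, replacing $H$ with a $N(0,\operatorname{Var}[\tau_i]/2)$ variable costs $O(n^{-1/2})$. The probability therefore equals $\Phi(x/\sqrt V)+O(\epsilon_n)$. Together with (9) and $V\ge1$, this gives $|R_n(Q)-\alpha|\le C\epsilon_n$.

Finally, expanding squares shows that $\hat V_2$ equals half the sample variance of the within-pair treated-minus-control differences, plus $\frac1{2n}\sum(Y_i+Y_j-Y_{i'}-Y_{j'})^2$ over quadruples. It is thus nonnegative and shift invariant. The rest of Assumption 4.1 follows from (8) and the bound on $E|\sigma_n^2-V|$. ∎

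## B Auxiliary Lemmas

**Lemma B.1.** *Suppose $Q\in\mathbf Q$. Under Mahalanobis pairs or sets of four, $I_n\le C$ always. On the event $\hat\Sigma\succeq I/40$, which has probability at least $1-Ce^{-cn}$,*
$$\Gamma(\lambda)\le Cn^{1-2/d}\qquad\text{and}\qquad I_n\le Cn^{-2\beta/d}.$$

*Proof.* The first claim follows from (2), and the probability bound from Hoeffding's inequality. On the stated event,
$$\|x-x'\|^2/d\le\delta(x,x')\le40\|x-x'\|^2.\tag{10}$$
The Hilbert curve is a $1/d$-Hölder map from $[0,1]$ onto $[0,1]^d$. Take any even number of points, at most $2n$, and pair them consecutively along the curve. By concavity, the sum of squared distances is at most $Cn^{1-2/d}$.

Apply this bound to the units and then to the midpoints. By optimality and (10), the squared diameters of the Mahalanobis quadruples sum to at most $Cn^{1-2/d}$. The conclusions follow from (2), Assumption 1.1(b), and Jensen's inequality. ∎

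**Lemma B.2.** *For the distributions in Section A.1, every rule with slack $\rho$ has $\bar B\le Cn\rho$.*

*Proof.* Work on $\mathcal E$, where (10) holds. A *join* is a loopless multigraph on the wire points and satellites in which each degree has the same parity as the number of units at that point. Edges are weighted by $\delta$. Every pairing induces a join whose weight equals its cost.

*Step 1: Edges at a satellite can be rerouted cheaply.* Let $x$ be a satellite with anchor $y$, and let $v\ne x$ be another vertex. I claim there is a path from $y$ to $v$ of weight at most $\delta(x,v)/2$ that visits no satellite other than $v$.

Suppose $v$ is a wire point. One of its first two coordinates lies in $h\mathbb Z$, so $\|v-x\|\ge h/q$. Move from $y$ to $v$ one coordinate at a time, in steps of length $h/q^2$, leaving any coordinate outside $h\mathbb Z$ for last. The path uses only wire points, and its squared step lengths sum to
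$$\frac h{q^2}\|v-y\|_1\le\frac h{q^2}\Big(\sqrt d\,\|v-x\|+\frac{2h}q\Big)\le\frac{\sqrt d+2}q\|v-x\|^2.$$

Suppose instead that $v$ is a satellite, so $\|v-x\|\ge h$. Move in the same way to its anchor, and then take one step to $v$. The squared step lengths sum to at most
$$\frac h{q^2}\sqrt d\,\|v-x\|+\frac{2h^2}{q^2}\le\frac{\sqrt d+2}q\|v-x\|^2.$$
The claim follows from (10) and the choice of $q$.

If a join has two edges $xv$ and $xv'$ at a satellite $x$, replace both by these paths from $y$. All parities are preserved, as are the degrees of the other satellites. The weight falls by at least $h^2/(q^2d)$.

*Step 2: A minimum-weight join comes from a pairing.* By Step 1, each satellite has degree at most one in such a join. By parity, its degree is at most its number of units.

Suppose $wv$ and $wv'$ are two edges at a wire point $w$. They can be replaced by $vv'$, or deleted if $v=v'$. Minimality therefore forces $(v-w)^\top\hat\Sigma^{-1}(v'-w)\le0$. A $d$-dimensional inner product space contains at most $2d$ nonzero vectors with pairwise nonpositive inner products. Hence $w$ has degree at most $2d\le L/2$, which is at most its number of units.

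Assign distinct units to the ends of the edges. An even number of units remains at each point, and these can be paired at no cost. Thus $\Gamma^*$ is the minimum weight of a join.

*Step 3: Splitting two identical units is costly.* Suppose a pairing separates the two units at each of $B'$ satellites that hold exactly two units. Each of these satellites has degree two in the induced join. Applying Step 1 to them in turn, and then Step 2, shows that the pairing costs at least $\Gamma^*+B'h^2/(q^2d)$.

Implement the rule by drawing a uniformly random pairing within each stratum and treating one unit per pair. Partners are never both treated, so $B\le B'$. Taking expectations gives
$$\bar B\le q^2dh^{-2}\rho n^{1-2/d}\le Cn\rho.\qquad∎$$

**Lemma B.3.** *There is a constant $c_1>0$ such that, under any rule, the priors in Section A.1 satisfy*
$$E_-[V]-E_+[V]\ge s^2\Big(\frac{c_1}{(\log n)^3}-\frac{2\bar B}n-2n^{-8}\Big).$$
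*The total variation distance between the two laws of the labels and observed data is at most $2n^{-9}+2s^2\bar B^{1/2}$. If $\bar B=0$, the two laws agree on $\mathcal E$.*

*Proof.* Let $\mathcal F$ consist of the labels, the covariates, the randomness of the rule, and the assignments. It has the same law under both priors. Let $M_j$ count the units with extra label $j$. Let $J_j$ count the units at $x_j$, and let $T_j$ count the treated units there.

Given $\mathcal F$, the $t_j$ are independent and symmetric. Each is nonzero with probability
$$w_j^\pm=\frac{E_\pm[t^2u^{J}(1-u)^{M-J}]}{E[u^{J}(1-u)^{M-J}]}\bigg|_{M=M_j,\ J=J_j},$$
where $(u,t)$ is a draw from the prior. On $\mathcal E$, $M_j\le r$, so (5) gives $w_j^+=w_j^-$ whenever $J_j\ge3$.

With probability $w_j^\pm$, the treated units at $x_j$ share one fair sign $\xi_i$. Otherwise their signs are independent and fair. If $T_j\le1$, these two laws coincide. Outcomes are conditionally independent across satellites, and all other outcomes are independent of them with a law that does not depend on the prior. On $\mathcal E$, the conditional laws of the outcomes can therefore differ only at the $B$ satellites with $J_j=T_j=2$. This proves the last claim.

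At such a satellite, the two outcomes have density
$$f(y)f(y')\big(1+w_j^\pm\tanh(sy)\tanh(sy')\big),\qquad f(y)=\tfrac12\big(\phi(y-s)+\phi(y+s)\big).$$
For $|x|\le1$ and $w,w'\in[0,1]$, we have $|\sqrt{1+wx}-\sqrt{1+w'x}|\le|x|$. The squared $L^2$ distance between the square roots of the two densities is therefore at most $(\int s^2y^2f(y)\,dy)^2\le4s^4$.

This squared Hellinger distance is subadditive over independent components, and its square root bounds total variation. On $\mathcal E$, the conditional total variation distance is thus at most $2s^2B^{1/2}$. Jensen's inequality gives the second claim.

For the first claim, use $V=nE[\hat\theta^2]-n\theta^2$. Since $\theta=\frac sK\sum_jt_ju_j$ is a sum of independent centered terms under either prior, (5) with $f=1$ gives
$$n\big(E_+[\theta^2]-E_-[\theta^2]\big)=\frac{ns^2k\gamma}{K^2}=\frac{s^2\gamma L}2\cdot\frac kK\ge\frac{c_1s^2}{(\log n)^3}.$$
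Meanwhile,
$$nE_\pm[\hat\theta^2\mid\mathcal F]=2+s^2+\frac{s^2}n\sum_jT_j(T_j-1)w_j^\pm.$$
The two versions differ by at most $2s^2B/n$ on $\mathcal E$, and by at most $ns^2$ otherwise. Taking expectations completes the proof. ∎
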